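# Exact Second-Order Coding Rate of Large Optical Fiber MIMO Channels With Scrambled QAM and PSK

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multimode and multicore fiber links transmit QAM or PSK symbols, whereas the finite-blocklength bounds known for their Jacobi MIMO model allow arbitrary complex symbols. This paper determines the second-order coding rate with a fixed constellation. The receiver knows the channel, the symbol labels are scrambled by a uniform dither known at both ends, and the numbers of transmit, receive and available channels grow proportionally. The main step is a central limit theorem for the information density of an i.i.d. discrete input over a unitarily invariant channel with bounded, convergent spectrum. Whenever the replica potential has a unique global minimizer, the variance per transmit channel converges to that of a scalar Gaussian channel at the effective signal-to-noise ratio (SNR). For Jacobi channels, this condition excludes at most countably many SNRs. At all other SNRs, for QAM and for PSK with at least three points, the optimal error probability at a rate $r/\sqrt{ML}$ above the ergodic mutual information is $\Phi(r/\sqrt{\beta V_1+V_2})+o(1)$. Here $M$ is the number of transmit channels, $L=\beta M$ is the blocklength, and $V_1,V_2$ are given by scalar formulas. The approximation is uniform in $r$ and in $L\ge1$.

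## I. Introduction

Space division multiplexing increases the throughput of an optical fiber by sending data over several modes or cores. These paths couple strongly while losing little power. The link is therefore a multiple-input multiple-output (MIMO) channel whose matrix is a block of a unitary matrix [2]. Dar *et al.* [3] took this unitary matrix to be Haar distributed, which gives the Jacobi model, and computed its ergodic capacity and outage probability. Karadimitrakis *et al.* [4] evaluated the outage probability for many modes.

Latency constraints call for a finite-blocklength (FBL) analysis. Polyanskiy *et al.* [5] and Hayashi [6] showed that the rate loss at finite blocklength is governed by the fluctuations of the information density (ID). Hoydis *et al.* [7] used a central limit theorem (CLT) for the ID to bound the optimal error probability of large Rayleigh MIMO channels. Zhang *et al.* [1] obtained such bounds for Jacobi channels. Both works impose only an energy constraint on the codewords. The coded system simulated in [1], however, uses QPSK and operates about 3 dB from the bounds. To decide how much of such a gap is due to the code, one needs the FBL limit with the constellation fixed.

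For discrete inputs, large-system analysis has concentrated on the mutual information (MI), which is the mean of the ID. Tanaka [8] and Guo and Verdú [9] predicted that it is determined by a scalar channel at an effective SNR. Reeves and Pfister [10] and Barbier *et al.* [11] proved this replica formula for Gaussian matrices. Its extension to rotationally invariant matrices was predicted in [12], [13]. It was proved in [14] for certain matrices with a Gaussian factor, and in [15] for a sufficiently narrow spectrum. Fluctuations are known in related mean-field models, such as the Sherrington–Kirkpatrick model at high temperature [16] and the spiked Wigner model below its reconstruction threshold [17]. To our knowledge, the limiting variance of the ID with discrete inputs has not been determined at general SNR, even for Gaussian matrices.

*Challenges:* With a discrete input, the ID is the logarithm of a sum of exponentially many terms, so the resolvent calculations of [1], [7] are unavailable. The posterior can also undergo phase transitions, which obstructs integration from zero SNR. Finally, qualitative concentration of the estimation error is too weak for our CLT. We need its normalized square to have variance $o(M^{-1/2})$ on average.

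*Contributions:*

(i) We prove a CLT for the ID of any normalized finite constellation over unitarily invariant channels with bounded spectrum and a nondegenerate limiting spectral law (Theorem 1). The limiting variance is the information variance of the effective scalar channel. We assume that the replica potential has a unique global minimizer, but allow further local minima.

(ii) We determine the optimal error probability of scrambled QAM and non-binary PSK over large Jacobi channels, up to $o(1)$ (Theorem 3). The result holds outside a countable set of SNRs and uniformly in the blocklength. Rates are measured from the exact ergodic MI.

The proof of (i) deforms the channel into $M$ parallel scalar channels along a curve on which the limiting law of the centered ID is constant. The Hamilton–Jacobi viewpoint is due to Mourrat [18]. Concentration through convexity follows the idea in [19], and the pointwise form of the I-MMSE relation is from [20]. For (ii) we also need the limit and the fluctuations of the MI (Propositions 1 and 2). We prove these supporting results for completeness and claim no priority for them.

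*Paper Outline:* Section II gives the model. Section III states the results, and Section IV concludes. The longer proofs are in the appendices.

*Notations:* Logarithms are natural. The spectral, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$. The standard Gaussian distribution function is $\Phi$, and $\Rightarrow$ denotes convergence in distribution. A test function is a smooth function that is bounded together with its derivatives. The letter $K$ denotes constants independent of $M$. They may depend on the constellation, on bounds for the channel norm, and on fixed compact parameter sets.

## II. System Model and Problem Formulation

### A. System Model

A fiber has $n$ available channels, of which $M$ are excited and $N$ are observed. The matrix $\mathbf H$ is the upper-left $N\times M$ block of an $n\times n$ Haar unitary matrix. It is constant over $L$ channel uses and known only to the receiver, which observes
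$$\mathbf r_l=\mathbf H\mathbf x_l+\sigma\mathbf w_l,\qquad l=1,\dots,L.\tag{1}$$
The noise entries are i.i.d. $\mathcal{CN}(0,1)$. We put $\rho=\sigma^{-2}$, $\mathbf A=\rho\mathbf H^H\mathbf H$ and $\beta=L/M$.

### B. Optimal Average Error Probability

Symbols are labeled by a finite abelian group $\mathcal G$ through a map $\varphi:\mathcal G\to\mathbb C$. Let $P$ be the law of the symbol when its label is uniform. The map may be many-to-one, which permits shaping.

A code of rate $R\ge0$ consists of $G=\lceil e^{MLR}\rceil$ codewords in $\mathcal G^{M\times L}$ and a decoder. The transmitter adds a dither to the codeword and applies $\varphi$ entrywise. The dither is uniform on $\mathcal G^{M\times L}$, independent of everything else, and known at both ends. This is the usual idealization of a scrambler [21]. Let $\mathrm P_{\rm e}^{(L)}(R)$ be the smallest average error probability over all codebooks and decoders.

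### C. Information Density and Error Bounds

Let $\mathbf x$ have i.i.d. entries with law $P$. Define
$$\imath(\mathbf x;\mathbf r)=\log\frac{p(\mathbf r|\mathbf x,\mathbf H)}{p(\mathbf r|\mathbf H)},\qquad \imath_L=\sum_{l=1}^L\imath(\mathbf x_l;\mathbf r_l).\tag{2}$$
The MI is $I(\mathbf A)=\mathbb E[\imath|\mathbf H]$, and $C=I(\mathbf A)/M$ is its value per transmit channel. For every $a>0$,
$$\mathbb P[\imath_L\le\log G-a]-e^{-a}\le \mathrm P_{\rm e}^{(L)}(R)\le\mathbb P[\imath_L\le\log G+a]+e^{-a}.\tag{3}$$

The upper bound is Shannon's random-coding bound [5]. The lower bound is the Verdú–Han argument [22], as follows. Let $\mathbb Q$ be the law under which the outputs are i.i.d. with density $p(\cdot|\mathbf H)$, independently of the dither. For every codeword, the transmitted symbols are i.i.d. with law $P$, and the log-likelihood ratio of the observation against $\mathbb Q$ is $\imath_L$. The decoding sets are disjoint. Hence correct decoding together with $\imath_L\le\log G-a$ has probability at most $e^{-a}$.

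### D. Problem Formulation

As in [1], the second-order coding rate is $r=\sqrt{ML}(R-\mathbb E[C])$. By (3), the task is to find the limiting law of $\imath_L-ML\,\mathbb E[C]$.

## III. Main Results

**Assumption A.** As $n\to\infty$, $N/n\to y_1\in(0,1)$ and $M/n\to y_2\in(0,1)$, with $\sigma^2>0$ fixed.

**Assumption B.** The law $P$ is fixed, has unit second moment, and is invariant under multiplication by some $\omega$ with $|\omega|=1$ and $\omega^2\ne1$.

Assumption A allows $M+N>n$. Assumption B implies that $P$ has mean zero. It holds for square and cross QAM, and for PSK with at least three points.

### A. Capacity Analysis

Consider the scalar channel $\sqrt\eta\,x+w$ with $x\sim P$ and $w\sim\mathcal{CN}(0,1)$. Let $I_0(\eta)$ and $V_0(\eta)$ be the mean and variance of its ID. Its minimum mean-square error is $\mathrm{mmse}(\eta)=I_0'(\eta)$, which decreases strictly from $1$ to $0$. Define
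$$\overline C=\min_{0<b\le y_1}\left\{I_0(\rho b)+\frac{y_1}{y_2}\log\frac{y_1}{b}+\frac{1-y_1}{y_2}\log\frac{1-y_1}{1-b}\right\}.\tag{4}$$
We call the SNR *regular* if the minimizer $b_*$ is unique. In that case, put
$$\eta=\rho b_*,\qquad \gamma=\frac1{\mathrm{mmse}(\eta)}-\eta.\tag{5}$$
Since $\mathrm{mmse}(\eta)\le1/(1+\eta)$, we have $\gamma\ge1$.

**Proposition 1.** Under Assumptions A and B, $\mathbb E[C]\to\overline C$. All but countably many SNRs are regular.

**Proposition 2.** Under Assumptions A and B and at a regular SNR, $M(C-\mathbb E[C])\Rightarrow\mathcal N(0,V_1)$, where
$$V_1=\log\frac{\big(\sqrt{\gamma\sigma^2+\lambda_+}+\sqrt{\gamma\sigma^2+\lambda_-}\big)^2}{4\sqrt{(\gamma\sigma^2+\lambda_+)(\gamma\sigma^2+\lambda_-)}}\tag{6}$$
and $\lambda_\pm=\big(\sqrt{y_1(1-y_2)}\pm\sqrt{y_2(1-y_1)}\big)^2$.

The proofs are in Appendices C and E.

### B. CLT for ID

We first treat one channel use, for a wider class of channels.

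**Assumption C.** $\mathbf A=\mathbf U\,\mathrm{diag}(\lambda_1,\dots,\lambda_M)\mathbf U^H$, where $\mathbf U$ is Haar unitary. The $\lambda_j\in[0,\rho]$ are deterministic, and their empirical law converges to a law $\mu$ that is not a point mass.

For $z>0$, let $u_k(z)=\int(\lambda+z)^{-k}\mu(d\lambda)$. Define $\Theta$ by $\Theta(0)=0$ and
$$\Theta(u_1(z))=1-zu_1(z).\tag{7}$$
Differentiation and the Cauchy–Schwarz inequality give
$$\Theta'(u_1)=\frac1{u_2}\int\frac{\lambda\,\mu(d\lambda)}{(\lambda+z)^2}\in(0,\rho],\qquad \Theta''(u_1)=-\frac{2(u_1u_3-u_2^2)}{u_2^3}<0.\tag{8}$$
If $u_1(0^+)<\infty$, then $\Theta$ equals $1$ at that point. We then extend it to $[0,\infty)$ as any concave nondecreasing function. The replica potential is
$$\mathcal P(v)=g(v)+\Lambda(v),\qquad 0\le v\le1,\tag{9}$$
where
$$g(v)=\int_0^v\frac{\Theta(u)}u\,du,\qquad\Lambda(v)=\sup_{\eta\ge0}\{I_0(\eta)-\eta v\}.$$
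Since $\Lambda'=-\mathrm{mmse}^{-1}$, every minimizer is interior and satisfies $\Theta(v)=v\,\mathrm{mmse}^{-1}(v)<1$. Thus the minimizers lie below $u_1(0^+)$ and do not depend on the extension.

**Theorem 1.** Let $P$ have finite support, mean zero and variance one, and let Assumption C hold. Suppose that $\mathcal P$ has a unique minimizer $v_*$, and put $\eta=\mathrm{mmse}^{-1}(v_*)$. Then the conditional law of $(\imath-I(\mathbf A))/\sqrt M$ given $\mathbf A$ converges weakly, in probability, to $\mathcal N(0,V_0(\eta))$. Moreover,
$$\frac1M\mathrm{Var}(\imath\,|\,\mathbf A)\to V_0(\eta)\quad\text{in probability}.$$

The proof is in Appendix D. Appendix C shows that the Jacobi channel satisfies Assumption C conditionally on its spectrum, and that the two definitions of $\eta$ agree.

**Theorem 2.** Let Assumptions A and B hold at a regular SNR. Put
$$V_2=V_0(\eta),\qquad \Xi=\beta V_1+V_2.$$
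For every sequence of blocklengths $L\ge1$,
$$\frac{\imath_L-ML\,\mathbb E[C]}{\sqrt{ML\,\Xi}}\Rightarrow\mathcal N(0,1).\tag{10}$$

*Proof.* Both $V_1$ and $V_2$ are positive, since $\lambda_+>\lambda_-$ and the scalar ID is not constant. The left side of (10) equals $(\sqrt\beta Z_1+Z_2)/\sqrt\Xi$, where
$$Z_1=M(C-\mathbb E[C]),\qquad Z_2=\frac{\imath_L-LI(\mathbf A)}{\sqrt{ML}}.$$
By passing to subsequences, we may assume that $\beta$ converges in $[0,\infty]$, and that $L$ is constant or tends to infinity.

Given $\mathbf H$, the variable $Z_2$ is a sum of $L$ i.i.d. terms. Its conditional law converges in probability to $\mathcal N(0,V_2)$. For constant $L$, this follows from the first assertion of Theorem 1. For $L\to\infty$, it follows from the second assertion, the fourth-moment bound in Lemma 2, and Lyapunov's theorem.

The variable $Z_1$ is a function of $\mathbf H$. By Proposition 2, $(Z_1,Z_2)$ therefore converges to a pair of independent centered Gaussians with variances $V_1$ and $V_2$. ∎

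### C. Optimal Error Probability

**Theorem 3.** Let Assumptions A and B hold at a regular SNR. For the scrambled system of Section II,
$$\sup_{L\ge1}\ \sup_{R\ge0}\left|\mathrm P_{\rm e}^{(L)}(R)-\Phi\!\left(\frac{\sqrt{ML}\,(R-\mathbb E[C])}{\sqrt{\beta V_1+V_2}}\right)\right|\to0.\tag{11}$$

*Proof.* The limit in (10) is continuous, so the distribution functions converge uniformly. The sequence of blocklengths is arbitrary, so the convergence is also uniform in $L$. Now take $a=M^{1/4}$ in (3), and use $ML\Xi\ge MV_2$ and $0\le\log G-MLR\le\log2$. ∎

**Remark 1 (Comparison with Gaussian codebooks).** The variance $V_1$ is the MI variance of [1], [4] with the noise power multiplied by $\gamma$. Expression (6) decreases in $\gamma$, so the limiting MI variance with a constellation is at most that with Gaussian inputs.

**Remark 2 (Comparison with outage probability).** At a fixed error probability $\epsilon<1/2$, the back-off from $\mathbb E[C]$ is asymptotic to
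$$\Phi^{-1}(1-\epsilon)\sqrt{\frac{V_1}{M^2}+\frac{V_2}{ML}}.$$
An outage analysis retains only the first term. The two terms are equal at $L=MV_2/V_1$.

**Remark 3 (Comparison with Rayleigh channels).** Suppose that $\mathbf H$ has i.i.d. $\mathcal{CN}(0,1/M)$ entries and $N/M\to c\in(0,\infty)$. Its spectrum is almost surely bounded and convergent. Theorem 1 thus applies conditionally on the spectrum, under the same uniqueness condition. The effective SNR then solves the equation $\eta=c/(\sigma^2+\mathrm{mmse}(\eta))$ of [8], [9].

**Remark 4 (Scope).** The achievability half of (11) needs no scrambler, but the converse uses it. For PSK with cyclic labels and $L=1$, the dither can be absorbed into $\mathbf H$, so the converse then covers all unscrambled codes. The centering in (11) is the exact ergodic MI. Proposition 1 gives no convergence rate, so it does not justify replacing $\mathbb E[C]$ by $\overline C$ there.

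## IV. Conclusion

For unitarily invariant channels whose replica potential has a unique minimizer, the effective scalar channel determines the variance of the ID as well as its mean. This yields the exact second-order coding rate of scrambled QAM and non-binary PSK over large Jacobi channels at every regular SNR. The converse for unscrambled codes, the finite-size bias of $\mathbb E[C]$, and the law of the ID at nonregular SNRs are not settled here.

## Appendix A: Estimates for a Gaussian Channel

In Appendices A–D, $P$ need only have finite support, mean zero and variance one.

For a channel $\mathbf y=\mathbf F\mathbf x+\mathbf w$, the joint law of $\mathbf x$ and the posterior depends only on the Gram matrix $\boldsymbol\Gamma=\mathbf F^H\mathbf F$. Gram matrices of independent observations add. Let $\hat{\mathbf x}$ be the posterior mean, and put
$$\boldsymbol\varepsilon=\mathbf x-\hat{\mathbf x},\quad \boldsymbol\Sigma=\mathbb E[\boldsymbol\varepsilon\boldsymbol\varepsilon^H|\mathbf y],\quad\tilde{\boldsymbol\Sigma}=\mathbb E[\boldsymbol\varepsilon\boldsymbol\varepsilon^T|\mathbf y],\quad \mathbf E(\boldsymbol\Gamma)=\mathbb E[\boldsymbol\Sigma].$$
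The matrix $\mathbf E$ is nonincreasing in $\boldsymbol\Gamma$. Together with the error of the linear estimator, this gives
$$\mathrm{mmse}(\|\boldsymbol\Gamma\|)\,\mathbf I\preceq\mathbf E(\boldsymbol\Gamma)\preceq(\mathbf I+\boldsymbol\Gamma)^{-1}.\tag{12}$$
We also use the Poincaré inequality for Haar measure on $U(M)$ with the Frobenius metric [24]:
$$\mathrm{Var}\,F(\mathbf U)\le\frac KM\,\mathbb E\|\nabla F\|^2.\tag{13}$$

**Lemma 1.** Let $\boldsymbol\Gamma\succ0$, and let $\partial_{\mathbf B}$ denote the derivative in a Hermitian direction $\mathbf B$. Put $\boldsymbol\zeta=\boldsymbol\Sigma\mathbf B\boldsymbol\varepsilon+\tilde{\boldsymbol\Sigma}\mathbf B^T\bar{\boldsymbol\varepsilon}$. For a test function $\Psi$, evaluated at $\imath$,
$$\partial_{\mathbf B}\mathbb E[\Psi]=\mathbb E[(\Psi'+\Psi'')\,\boldsymbol\varepsilon^H\mathbf B\boldsymbol\varepsilon],\tag{14}$$
$$\begin{aligned}\partial_{\mathbf B}\mathbb E[\Psi\boldsymbol\varepsilon\boldsymbol\varepsilon^H]=\mathbb E\big[&(\Psi'+\Psi'')(\boldsymbol\varepsilon^H\mathbf B\boldsymbol\varepsilon)\boldsymbol\varepsilon\boldsymbol\varepsilon^H-(\Psi+\Psi')(\boldsymbol\zeta\boldsymbol\varepsilon^H+\boldsymbol\varepsilon\boldsymbol\zeta^H)\\&+\Psi(\boldsymbol\Sigma\mathbf B\boldsymbol\Sigma+\tilde{\boldsymbol\Sigma}\mathbf B^T\tilde{\boldsymbol\Sigma}^H)\big].\end{aligned}\tag{15}$$

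*Proof.* The expectations are smooth in $\boldsymbol\Gamma$, so by linearity we may take $\mathbf B\succeq0$. Add the observation $\mathbf B^{1/2}\mathbf x\,d\tau+d\mathbf b_\tau$, where $\mathbf b$ is a standard complex Brownian motion. The Gram matrix at time $\tau$ is $\boldsymbol\Gamma+\tau\mathbf B$.

Let $d\boldsymbol\nu=\mathbf B\boldsymbol\varepsilon\,d\tau+\mathbf B^{1/2}d\mathbf b$. By Itô's formula, the posterior satisfies $d\pi(\mathbf x')=2\pi(\mathbf x')\,\mathrm{Re}[(\mathbf x'-\hat{\mathbf x})^Hd\boldsymbol\nu]$. Hence
$$d\imath=\boldsymbol\varepsilon^H\mathbf B\boldsymbol\varepsilon\,d\tau+2\,\mathrm{Re}[\boldsymbol\varepsilon^H\mathbf B^{1/2}d\mathbf b]\tag{16}$$
and $d\boldsymbol\varepsilon=-\boldsymbol\Sigma\,d\boldsymbol\nu-\tilde{\boldsymbol\Sigma}\,d\bar{\boldsymbol\nu}$. Both the drift of $\boldsymbol\varepsilon$ and its covariation with $\imath$ equal $-\boldsymbol\zeta\,d\tau$. Applying Itô's formula to $\Psi$ and to $\Psi\boldsymbol\varepsilon\boldsymbol\varepsilon^H$ gives the claims. ∎

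In particular, $\nabla I=\mathbf E$ and
$$\partial_{\mathbf B}\mathbf E=-\mathbb E[\boldsymbol\Sigma\mathbf B\boldsymbol\Sigma+\tilde{\boldsymbol\Sigma}\mathbf B^T\tilde{\boldsymbol\Sigma}^H].\tag{17}$$
The function $I$ is concave in $\boldsymbol\Gamma$ [23]. Since $\|\mathbf E\|_F^2\le M$, inequality (13) gives, for bounded deterministic $\mathbf D\succeq0$,
$$\mathrm{Var}\,I(\mathbf U\mathbf D\mathbf U^H)\le K.\tag{18}$$

In the next two lemmas, we identify $\mathbb C^M$ with $\mathbb R^{2M}$, write $\langle\mathbf a,\mathbf b\rangle=\mathrm{Re}\,\mathbf a^H\mathbf b$, and allow real-linear channels. Identity (16) remains valid with this inner product.

**Lemma 2.** Let $\imath'$ and $\hat{\mathbf x}'$ result from adding an independent observation with Gram operator $\mathbf B\succeq0$, where $\|\boldsymbol\Gamma+\mathbf B\|\le K_0$. Then
$$\mathrm{Var}(\imath'-\imath)\le K\big(M\|\mathbf B\|+\mathbb E\|\boldsymbol\Gamma^{1/2}(\hat{\mathbf x}'-\hat{\mathbf x})\|^2\big),\qquad\mathbb E(\imath-\mathbb E\imath)^4\le KM^2.$$

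*Proof.* If $\|\mathbf F\|^2\le K_0$, then $\mathbf y$ has the law of
$$\mathbf F(\mathbf x+K_0^{-1/2}\mathbf w_1)+(\mathbf I-\mathbf F\mathbf F^H/K_0)^{1/2}\mathbf w_2$$
with independent standard Gaussian vectors $\mathbf w_1,\mathbf w_2$. A Gaussian convolution of a compactly supported law satisfies a Poincaré inequality [25, Theorem 1.2]. By tensorization, $\mathbf y$ satisfies one with a constant independent of $M$. The same holds for the two observations jointly.

Write
$$\imath=\|\mathbf F\mathbf x\|^2+2\langle\mathbf F\mathbf x,\mathbf w\rangle-\log Z(\mathbf y),\qquad Z(\mathbf y)=\mathbb E_{\mathbf x'}e^{2\langle\mathbf F\mathbf x',\mathbf y\rangle-\|\mathbf F\mathbf x'\|^2}.$$
Then $\nabla\log Z=2\mathbf F\hat{\mathbf x}$. In $\imath'-\imath$, the terms outside the logarithms have variance at most $KM\|\mathbf B\|$. The gradient of $\log Z'-\log Z$ is $2(\mathbf F(\hat{\mathbf x}'-\hat{\mathbf x}),\mathbf B^{1/2}\hat{\mathbf x}')$. This proves the first bound.

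The function $\log Z$ is $K\sqrt M$-Lipschitz. Applying the Poincaré inequality to its centered version and to the square of that version bounds its fourth central moment by $KM^2$. The other terms of $\imath$ form a quadratic form of bounded norm in independent sub-Gaussian variables, and obey the same bound. ∎

**Lemma 3.** Let $1/M\le\delta\le1$, let $\delta\mathbf I\preceq\boldsymbol\Gamma\preceq K_0\mathbf I$ be Hermitian, and let $0\preceq\mathbf B\preceq\mathbf I$. Assume one of the following:

(a) $\boldsymbol\Gamma$ and $\mathbf B$ are deterministic, and $\mathbf B$ is real-linear.

(b) $\boldsymbol\Gamma$ and $\mathbf B$ are deterministic diagonal matrices conjugated by the same Haar matrix $\mathbf U$, and expectations include $\mathbf U$.

Put
$$h=\frac1M\mathbb E\,\mathrm{Tr}[\mathbf E(\boldsymbol\Gamma-\delta\mathbf I)-\mathbf E(\boldsymbol\Gamma+\delta\mathbf I)],\qquad S=\mathbb E\big[\|\boldsymbol\Sigma\|_F^2+\|\tilde{\boldsymbol\Sigma}\|_F^2\big].$$
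Then
$$\mathrm{Var}\frac{\langle\boldsymbol\varepsilon,\mathbf B\boldsymbol\varepsilon\rangle}M\le K\left(\frac{\delta+h}{M\delta^2}+h^2+\frac{\sqrt{hS}}M\right).\tag{19}$$

*Proof.* Run the observation of Lemma 1 for $\tau\in[-\delta,\delta]$, starting from $\boldsymbol\Gamma-\delta\mathbf B$. Let $\mathcal F$ be generated by the channel and the observations up to time $0$. Put $q_\tau=\langle\boldsymbol\varepsilon_\tau,\mathbf B\boldsymbol\varepsilon_\tau\rangle$. Let $q_-$ and $q_+$ be its averages over $[-\delta,0]$ and $[0,\delta]$. Orthogonality of martingale increments gives
$$\mathbb E\|\hat{\mathbf x}_\tau-\hat{\mathbf x}_{\tau'}\|^2\le Mh,\qquad0\le\mathbb Eq_--\mathbb Eq_+\le Mh.$$

By (16), $\delta q_\pm$ is an increment of $\imath$ minus a stochastic integral with second moment at most $KM\delta$. Lemma 2, together with (18) in case (b), yields
$$\mathrm{Var}\,q_\pm\le KM(\delta+h)/\delta^2.$$

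Let $\bar q=\mathbb E[q_0|\mathcal F]$. Optimality of the posterior mean gives $\mathbb E[q_+|\mathcal F]\le\bar q\le\mathbb E[q_-|\mathcal F]$. Therefore
$$\mathrm{Var}\,\bar q\le3(\mathrm{Var}\,q_++\mathrm{Var}\,q_-+M^2h^2).$$

It remains to bound $q_0-\bar q$. Let $\boldsymbol\Delta$ be the average of $\hat{\mathbf x}_0-\hat{\mathbf x}_\tau$ over $[-\delta,0]$. These differences are $\mathcal F$-measurable, so
$$q_--\mathbb E[q_-|\mathcal F]=q_0-\bar q+2\langle\boldsymbol\varepsilon_0,\mathbf B\boldsymbol\Delta\rangle.$$
Since $\|\boldsymbol\Delta\|^2\le KM$ and $\mathbb E\|\boldsymbol\Delta\|^2\le Mh$,
$$\mathbb E\langle\boldsymbol\varepsilon_0,\mathbf B\boldsymbol\Delta\rangle^2\le\mathbb E\big[\|\boldsymbol\Sigma\|_F\|\boldsymbol\Delta\|^2\big]\le KM\sqrt{hS}.$$
Combining these estimates proves (19). ∎

## Appendix B: An Identity From Rotation Invariance

Let Assumption C hold. Consider $\boldsymbol\Gamma=t\mathbf A+s\mathbf I$, whose eigenvalues are $d_j=t\lambda_j+s$. Expectations now include $\mathbf U$. In the eigenbasis of $\mathbf A$, put
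$$p_j=|\varepsilon_j|^2,\qquad c_j=\Sigma_{jj},\qquad e_j=\mathbb Ep_j=\mathbb Ec_j.$$
For a sequence $\xi$, write $[\xi]=M^{-1}\sum_j\xi_j$. Products of sequences are taken entrywise.

Let $F_M(t,s)=\mathbb E I(\boldsymbol\Gamma)/M$ and $v_M=[e]$. By $\nabla I=\mathbf E$ and (17),
$$\partial_tF_M=[\lambda e],\qquad\partial_sF_M=v_M,\qquad S=-M\partial_sv_M.\tag{20}$$
Define
$$\vartheta^2=\sup_{\xi\in[-1,1]^M}\mathrm{Var}\,[\xi p]+S/M^2.$$

**Lemma 4.** On every compact rectangle in $(0,\infty)^2$, $\iint\vartheta^2\,dt\,ds=O(M^{-1/2})$. If $v_M$ converges uniformly to a continuous function on a neighborhood of the rectangle, the integral is $o(M^{-1/2})$.

*Proof.* Apply Lemma 3(b) to the positive and negative parts of $\xi$, with $\delta=k/\sqrt M$ and $k$ fixed. The function $v_M\in[0,1]$ is nonincreasing in $s$. Hence $\int h\,ds\le2\delta$ and $\int S\,ds\le M$, so $\int\sqrt{hS}\,ds\le\sqrt{2\delta M}$. It follows that
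$$\sqrt M\iint\vartheta^2\le K(k^{-1}+k\max h)+o(1).$$
The first claim follows from $h\le1$. Under the additional hypothesis, $\max h\to0$, and we then let $k\to\infty$. ∎

**Lemma 5.** Put $\gamma_M=(1-[de])/v_M$ and $a_M=[\lambda e^2]/[e^2]$. On compact subsets of $(0,\infty)^2$, we have $1\le\gamma_M\le K$ and
$$\big[\,|e(d+\gamma_M)-1|\,\big]\le K\vartheta^2.\tag{21}$$
For every test function $\Psi$, evaluated at $\imath$,
$$\Big|\mathbb E\big\{\Psi\,[(\lambda-a_M)(p-e)]+\Psi'\,[(\lambda-a_M)p]\big\}\Big|\le K\mathcal E,\tag{22}$$
where $\mathcal E=\|\Psi\|_\infty\vartheta^2+\|\Psi'\|_\infty\vartheta+\|\Psi''\|_\infty$.

*Proof.* By (12), $1/K\le e_j\le1$ and $v_M+[de]\le1$. This gives the bounds on $\gamma_M$.

*Step 1: An exact identity.* Let $\mathbf M=\mathbf U^H\mathbb E[\Psi\boldsymbol\varepsilon\boldsymbol\varepsilon^H|\mathbf U]\mathbf U$, with $\boldsymbol\varepsilon$ in the original basis. Its mean is unchanged by $\mathbf U\mapsto\mathbf Ue^{\tau\mathbf J}$ for skew-Hermitian $\mathbf J$. Its derivative at $\tau=0$ is $\mathbf M\mathbf J-\mathbf J\mathbf M$ plus the right side of (15), written in the eigenbasis with $B_{jk}=(d_k-d_j)J_{jk}$.

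Write $\boldsymbol\zeta^H=\boldsymbol\varepsilon^H\mathbf B\boldsymbol\Sigma+\boldsymbol\varepsilon^T\mathbf B^T\tilde{\boldsymbol\Sigma}^H$. The resulting identity is complex-linear in $\mathbf J$, so it holds for all matrices $\mathbf J$. Take $\mathbf J$ to be the $(j,k)$ matrix unit and read off entry $(j,k)$:
$$\mathbb E\{\Psi(p_k-p_j)\}=-(d_j-d_k)\,\mathbb ET_{jk},$$
where
$$\begin{aligned}T_{jk}={}&(\Psi'+\Psi'')p_jp_k-(\Psi+\Psi')\big(c_jp_k+p_jc_k+2\,\mathrm{Re}(\tilde\Sigma_{jk}\bar\varepsilon_j\bar\varepsilon_k)\big)\\&+\Psi\big(c_jc_k+|\tilde\Sigma_{jk}|^2\big).\end{aligned}$$
Multiply by $\xi_j/M^2$, where $\xi\in[-1,1]^M$, and sum over $j$ and $k$.

*Step 2: The terms containing $\tilde{\boldsymbol\Sigma}$.* These contribute at most $K(\|\Psi\|_\infty+\|\Psi'\|_\infty)S/M^2$. This is immediate for $|\tilde\Sigma_{jk}|^2$. The mixed term involves $\boldsymbol\varepsilon^H\mathbf Z\bar{\boldsymbol\varepsilon}$, where $\mathbf Z$ is a function of the channel and the observation, and $\|\mathbf Z\|_F\le K\|\tilde{\boldsymbol\Sigma}\|_F$. Use a singular value decomposition $\mathbf Z=\sum_i z_i\mathbf a_i\mathbf b_i^T$. The posterior mean of $|\boldsymbol\varepsilon^H\mathbf Z\bar{\boldsymbol\varepsilon}|$ is at most
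$$\tfrac12\sum_iz_i(\mathbf a_i^H\boldsymbol\Sigma\mathbf a_i+\mathbf b_i^H\boldsymbol\Sigma\mathbf b_i)\le\|\mathbf Z\|_F\|\boldsymbol\Sigma\|_F.$$

*Step 3: Linearization.* Put
$$\ell(p)=[\xi][p]-[\xi p],\qquad Q(p,c)=[\xi dp][c]-[\xi p][dc].$$
Steps 1 and 2 give
$$\begin{aligned}\mathbb E\{\Psi\ell(p)\}=\mathbb E\big\{&\Psi\,(Q(c,p)+Q(p,c)-Q(c,c))\\&+\Psi'(Q(c,p)+Q(p,c)-Q(p,p))\big\}+O(\mathcal E).\end{aligned}$$
Every bracket is bounded and has variance at most $K\vartheta^2$, because $c$ is the posterior mean of $p$. Expand around $e$, writing $p^\circ=p-e$. In the coefficient of $\Psi$, the terms linear in $c-e$ cancel. Thus
$$\begin{aligned}&(\ell(e)-Q(e,e))\,\mathbb E\Psi+\mathbb E\{\Psi(\ell(p^\circ)-Q(p^\circ,e))\}\\&\qquad=\mathbb E\{\Psi Q(e,p^\circ)+\Psi'Q(e,e)\}+O(\mathcal E).\end{aligned}\tag{23}$$
For every sequence $\alpha$, direct calculation gives
$$\ell(\alpha)-Q(\alpha,e)=v_M\big[\xi\big([\alpha]/v_M-\alpha(d+\gamma_M)\big)\big].\tag{24}$$

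Taking $\Psi=1$ in (23) shows that $\ell(e)-Q(e,e)=O(\vartheta^2)$. By (24) with $\alpha=e$, a suitable choice of signs $\xi_j$ now proves (21).

Next take $\xi=e$. By (24),
$$\ell(p^\circ)-Q(p^\circ,e)=v_M[p^\circ(1-e(d+\gamma_M))].$$
Its $L^1$ norm is $O(\vartheta^2)$, by (21) and $\mathbb E|p_j^\circ|\le2$. So the left side of (23) is $O(\mathcal E)$. On the right side,
$$Q(e,\alpha)=-t[e^2]\,[(\lambda-a_M)\alpha].$$
Divide by $t[e^2]$. Finally, replacing $e$ by $p$ in the $\Psi'$ term costs $O(\|\Psi'\|_\infty\vartheta)$. This proves (22). ∎

## Appendix C: Proof of Proposition 1

### Step 1: The limit under Assumption C

For $t,s\ge0$, put
$$\mathcal P_{t,s}(v)=sv+g(tv)+\Lambda(v),\qquad f(t,s)=\min_{0\le v\le1}\mathcal P_{t,s}(v).$$
We show that $F_M\to f$ locally uniformly.

The function $g$ is concave, so $f$ is concave and Lipschitz. Also, $f(0,s)=I_0(s)$. By the envelope theorem, the one-sided partial derivatives of $f$ are values of $\Theta(tv)/t$ and of $v$ at minimizers $v$. Hence, almost everywhere,
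$$\partial_tf=\Theta(t\,\partial_sf)/t.\tag{25}$$

The $F_M$ are concave and uniformly Lipschitz, with $F_M(0,s)=I_0(s)$. Let $F$ be a subsequential limit. The gradients converge almost everywhere. By Lemma 4, we may also assume that $\vartheta\to0$ almost everywhere.

At a point where $\vartheta\to0$, put $z_M=(s+\gamma_M)/t$. This stays in a compact subset of $(0,\infty)$. By (21), we may replace $e_j$ by $1/(t(\lambda_j+z_M))$ in averages. Thus $tv_M=u_1(z_M)+o(1)$, and (7)–(8) give
$$\partial_tF_M=\Theta(tv_M)/t+o(1),\qquad a_M=\Theta'(tv_M)+o(1).\tag{26}$$
So $F$ also satisfies (25).

The difference $W=F-f$ satisfies $\partial_tW=b\,\partial_sW$ almost everywhere, where
$$b=\int_0^1\Theta'\big(t(\theta\,\partial_sF+(1-\theta)\partial_sf)\big)\,d\theta$$
and right derivatives are used at kinks. We have $b\in[0,\rho]$. By concavity of $\Theta$, $F$ and $f$, the function $b$ is nondecreasing in $s$. Integration by parts therefore gives, for almost every $t$,
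$$\frac d{dt}\int_0^\infty|W|e^{-s}ds=\int_0^\infty b\,\partial_s|W|\,e^{-s}ds\le\rho\int_0^\infty|W|e^{-s}ds.$$
Since $W(0,\cdot)=0$, Grönwall's inequality gives $F=f$.

### Step 2: The Jacobi spectrum

The Jacobi matrix $\mathbf A$ is invariant in law under unitary conjugation, and $\|\mathbf A\|\le\rho$. Its empirical spectral law converges in probability to the free Jacobi law [26]. For that law, $\Theta=\int\lambda(\lambda+z)^{-1}\mu(d\lambda)$ satisfies
$$\rho(1-\Theta)(y_1-y_2\Theta)=z\Theta(1-y_2\Theta).$$
Every subsequence has a further subsequence along which the spectral law converges almost surely. Results proved under Assumption C therefore apply conditionally on the spectrum. In particular, bounded convergence gives $\mathbb E[C]\to f(1,0)$.

By (7),
$$\rho u=\Theta(u)+\frac{(1-y_1)\Theta(u)}{y_1-y_2\Theta(u)}.$$
The right side is convex and increasing in $\Theta\in[0,y_1/y_2)$. So this equation also defines an admissible extension of $\Theta$. With $b=\Theta(u)/(\rho u)$, it yields
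$$u=\frac{y_1-b}{\rho y_2b(1-b)},\qquad g(u)=\rho bu+\frac{y_1}{y_2}\log\frac{y_1}b+\frac{1-y_1}{y_2}\log\frac{1-y_1}{1-b}.\tag{27}$$
The second identity follows by differentiating in $u$ and checking $u=0$.

Both (4) and (9) attain their minima at interior stationary points. In both problems, stationarity means $u=\mathrm{mmse}(\rho b)$, and the objective values then agree by (27). Hence $f(1,0)=\overline C$, the minimizers correspond bijectively, and the two definitions of $\eta$ coincide.

Finally, $\overline C$ is concave in $\rho$, being a minimum of concave functions. Each minimizer $b$ supplies the supergradient
$$b\,\mathrm{mmse}(\rho b)=\frac{y_1-b}{\rho y_2(1-b)}.$$
Distinct minimizers supply distinct supergradients. A concave function has at most countably many kinks, which completes the proof. ∎

## Appendix D: Proof of Theorem 1

### Step 1: A curve that avoids phase transitions

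Define
$$s(t)=\eta-\Theta(tv_*)/v_*,\qquad0\le t\le1.$$
Then $s(0)=\eta$, $s(1)=0$ and $s'(t)=-\Theta'(tv_*)<0$. The matrices $t\mathbf A+s(t)\mathbf I$ thus join $\eta\mathbf I$ to $\mathbf A$. For $0<t<1$,
$$\mathcal P_{t,s(t)}(v)-\mathcal P(v)=s(t)v-\int_t^1\Theta(\tau v)\frac{d\tau}\tau.$$
The right side is convex in $v$. Its derivative vanishes at $v_*$, and its second derivative there is positive by (8). Hence $v_*$ is the unique minimizer of $\mathcal P_{t,s(t)}$, and it is nondegenerate.

By compactness and the implicit function theorem, the open arc has a neighborhood $\Omega\subset(0,\infty)^2$ on which the minimizer $v(t,s)$ is unique and smooth, with $tv(t,s)<u_1(0^+)$. On $\Omega$, the function $f$ is smooth. Concavity then gives $\nabla F_M\to\nabla f$ locally uniformly. By Lemma 4 and (26),
$$\sqrt M\vartheta^2\to0,\qquad a_M\to a:=\Theta'(tv(t,s))\qquad\text{in }L^1_{\rm loc}(\Omega).\tag{28}$$
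The arc is an integral curve of the smooth vector field $\partial_t-a\,\partial_s$.

At both ends of the arc, $v_*$ is again the unique minimizer. Minimizers at nearby parameters therefore tend to $v_*$. Limit points of derivatives of convergent concave functions lie between the one-sided derivatives of the limit. Consequently,
$$\lim_{(t,s)\to(1,0)}\limsup_M|\partial_tF_M-\eta v_*|=0,\qquad\lim_{(t,s)\to(0,\eta)}\limsup_M|\partial_sF_M-v_*|=0.\tag{29}$$
These statements include the endpoints themselves. They remain valid for parameters that vary with $M$ within small neighborhoods of the endpoints.

### Step 2: Equicontinuity

Fix a test function $\phi$, on which constants may now depend. Put
$$X=\frac{\imath-MF_M(t,s)}{\sqrt M},\qquad m_M(t,s)=\mathbb E\phi(X).$$
Let $t\le t'$ and $s\le s'$. Orthogonality gives
$$\mathbb E\|\boldsymbol\Gamma^{1/2}(\hat{\mathbf x}'-\hat{\mathbf x})\|^2=\mathbb E\,\mathrm{Tr}\,\boldsymbol\Gamma(\mathbf E(\boldsymbol\Gamma)-\mathbf E(\boldsymbol\Gamma')).$$
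Lemma 2, (18) and (20) therefore imply
$$\begin{aligned}|m_M(t,s)-m_M(t',s')|^2\le K\big\{&M^{-1}+(t'-t)+(s'-s)\\&+(t,s)\cdot(\nabla F_M(t,s)-\nabla F_M(t',s'))\big\}.\end{aligned}\tag{30}$$
Any two nearby points can be compared with their coordinatewise maximum. Thus $m_M$ is asymptotically equicontinuous on compact subsets of $\Omega$. Every subsequence has a further subsequence converging locally uniformly to a continuous function $m$.

### Step 3: A transport equation

By (14) and (20),
$$(\partial_t-a_M\partial_s)m_M=\mathbb E\big\{\sqrt M\phi'(X)[(\lambda-a_M)(p-e)]+\phi''(X)[(\lambda-a_M)p]\big\}.$$
This is the expression in (22) with $\Psi(\imath)=\sqrt M\phi'(X)$. Its modulus is at most $K(\sqrt M\vartheta^2+\vartheta+M^{-1/2})$. By (28), for every $\chi\in C_c^\infty(\Omega)$,
$$\iint m_M\big(\partial_t\chi-\partial_s(a_M\chi)\big)\to0.\tag{31}$$

Each $e_j$ is nonincreasing in $s$ and lies in $[1/K,1]$. Hence $|\partial_sa_M|\le K|\partial_sv_M|$, and $\partial_s(a_M\chi)$ is bounded in $L^1$. By (28), it converges to $\partial_s(a\chi)$ as a distribution, and therefore weakly as a measure.

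Since $m_M\to m$ uniformly on the support of $\chi$, we can pass to the limit in (31). We obtain $(\partial_t-a\,\partial_s)m=0$ in distributions. In the flow coordinates of this smooth field, the equation says that the continuous function $m$ does not depend on time. Thus $m$ is constant on the open arc.

### Step 4: The endpoints

For $t$ near $1$, use (30) to compare both $(t,s(t))$ and $(1,0)$ with $(1,s(t))$. For $t$ near $0$, compare both $(t,s(t))$ and $(0,\eta)$ with $(t,\eta)$. In each case, one gradient term is controlled by (29), and the other has a vanishing coefficient. Letting $M\to\infty$ and then moving $t$ to the endpoints gives
$$m_M(1,0)-m_M(0,\eta)\to0.$$
At $(0,\eta)$, the ID is a sum of $M$ i.i.d. scalar IDs. The classical CLT now gives $m_M(1,0)\to\mathbb E\phi(Z)$ with $Z\sim\mathcal N(0,V_0(\eta))$.

### Step 5: Conditioning on the channel

Keep the centering $MF_M(1,0)$ fixed, and regard $\mathbb E[\phi(X)|\boldsymbol\Gamma]$ as a function of $\boldsymbol\Gamma$. By (14) and $\mathbf E\preceq\mathbf I$, its gradient has spectral norm at most $K/\sqrt M$. It is therefore $K$-Lipschitz in the Frobenius norm, and by continuity this extends to singular matrices.

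By (13), the variance of $\mathbb E[\phi(X)|\mathbf A]$ is $O(1/M)$. By (18), the centering may be replaced by $I(\mathbf A)$. This proves the conditional CLT. The fourth-moment bound of Lemma 2 then gives convergence of the conditional variance. ∎

## Appendix E: Proof of Proposition 2

We first prove that, under Assumptions B and C and with a unique minimizer,
$$\frac1M\mathbb E\big\|\mathbf A^{1/2}\big(\mathbf E(\mathbf A)-(\mathbf A+\gamma\mathbf I)^{-1}\big)\big\|_F^2\to0.\tag{32}$$
A resolvent form of the posterior covariance is suggested by the adaptive TAP approximation [28].

### Step 1: Fluctuations of the posterior covariance

Fix $t\in(0,1)$ and a closed interval $\mathcal J$ around $s(t)$ with $\{t\}\times\mathcal J\subset\Omega$. By (20), we can choose $s_M\in\mathcal J$ with $S\le M/|\mathcal J|$. Put $\boldsymbol\Gamma=t\mathbf A+s_M\mathbf I$, and fix a small $\delta>0$. Let $h_{\mathbf U}$ and $S_{\mathbf U}$ be the quantities of Lemma 3(a) for fixed $\mathbf U$. Define
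$$\theta_{\mathbf U}^2=\frac1{M\delta^2}+\sqrt{h_{\mathbf U}}.$$

Let $\mathbf Y$ denote either $\boldsymbol\Sigma-\mathbf E$ or $\tilde{\boldsymbol\Sigma}$. Both have mean zero given $\mathbf U$. For $\tilde{\boldsymbol\Sigma}$, this holds because the symmetry $(\mathbf x,\mathbf w)\mapsto(\omega\mathbf x,\omega\mathbf w)$ multiplies it by $\omega^2$. For every matrix $\mathbf Z$,
$$\mathbb E\big[|\mathrm{Tr}\,\mathbf Y\mathbf Z|^2\big|\mathbf U\big]^{1/2}\le K\min\{M\theta_{\mathbf U}\|\mathbf Z\|,\ \|\mathbf Z\|_1\}.$$

For the first bound, write the real and imaginary parts of $\boldsymbol\varepsilon^H\mathbf Z\boldsymbol\varepsilon$ and $\boldsymbol\varepsilon^T\mathbf Z\boldsymbol\varepsilon$ as differences of nonnegative real quadratic forms. Then apply Lemma 3(a) with $S_{\mathbf U}\le KM^2$, and Jensen's inequality. For the second, use a singular value decomposition and the bound $\mathbb E|\mathbf a^H\boldsymbol\varepsilon|^4\le16\,\mathbb E|\mathbf a^H\mathbf x|^4\le K$ for unit vectors $\mathbf a$.

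Split the singular values of $\mathbf Z$ at a level $\tau$. The two bounds give $K(M\theta_{\mathbf U}\tau+\|\mathbf Z\|_F^2/\tau)$. Optimizing in $\tau$ yields
$$\mathbb E\big[|\mathrm{Tr}\,\mathbf Y\mathbf Z|^2\big|\mathbf U\big]\le KM\theta_{\mathbf U}\|\mathbf Z\|_F^2.\tag{33}$$

### Step 2: The resolvent form near the arc

Put $\mathbf W=\mathbf E^{-1}-\boldsymbol\Gamma$. By (17),
$$\partial_{\mathbf B}\mathbf W=\mathbf E^{-1}\,\mathbb E\big[(\boldsymbol\Sigma-\mathbf E)\mathbf B(\boldsymbol\Sigma-\mathbf E)+\tilde{\boldsymbol\Sigma}\mathbf B^T\tilde{\boldsymbol\Sigma}^H\big|\mathbf U\big]\,\mathbf E^{-1}.$$
The squared Hilbert–Schmidt norm of the map $\mathbf B\mapsto\mathbb E[\mathbf Y\mathbf B\mathbf Y^H|\mathbf U]$ is $\mathbb E[|\mathrm{Tr}\,\mathbf Y\mathbf Y'^H|^2|\mathbf U]$, where $\mathbf Y'$ is a conditionally independent copy. By (33), this is at most $KM\theta_{\mathbf U}S_{\mathbf U}$. Apply (13) to each entry of $\mathbf W$ and use (12) to obtain
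$$\mathbb E\|\mathbf W-\mathbb E\mathbf W\|_F^2\le K\,\mathbb E[\theta_{\mathbf U}S_{\mathbf U}].\tag{34}$$

By concavity,
$$h_{\mathbf U}\le\frac{I(\boldsymbol\Gamma-\delta\mathbf I)-I(\boldsymbol\Gamma-2\delta\mathbf I)-I(\boldsymbol\Gamma+2\delta\mathbf I)+I(\boldsymbol\Gamma+\delta\mathbf I)}{M\delta}.$$
The right side has mean at most $K\delta+o(1)$, since $f$ is smooth on $\Omega$. By (18), its variance is at most $K/(M\delta)^2$. Thus $h_{\mathbf U}\le(K+1)\delta$ outside an event of probability $O(M^{-2})$.

On that exceptional event we use $S_{\mathbf U}\le KM^2$, and elsewhere we use $\mathbb ES_{\mathbf U}\le KM$. The right side of (34) is then at most $(K\delta^{1/4}+o(1))M$. Since $\delta$ is arbitrary, the left side is $o(M)$.

The law of $\mathbf x$ is invariant under permutations and under $\mathrm{diag}(\omega,1,\dots,1)$. So $\mathbb E\mathbf W$ commutes with these matrices, and hence equals $\gamma_M'\mathbf I$ for a scalar $\gamma_M'$. By (12), $1\le\gamma_M'\le K$. The resolvent identity gives
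$$\mathbb E\|\mathbf E(\boldsymbol\Gamma)-(\boldsymbol\Gamma+\gamma_M'\mathbf I)^{-1}\|_F^2=o(M).\tag{35}$$

### Step 3: Passing to $\mathbf A$

Taking traces in (35) gives $tv_M=u_1((s_M+\gamma_M')/t)+o(1)$. By (7) and $\Theta(v_*)=\eta v_*$, we also have $u_1(\gamma)=v_*$. Hence $\limsup_M|\gamma_M'-\gamma|$ tends to zero as $t\to1$ and $\mathcal J$ shrinks.

Let $\mathbf E_1$ be either $\mathbf E(\mathbf A)$ or $\mathbf E(\boldsymbol\Gamma)$, and let $\mathbf E_2=\mathbf E(\mathbf A+s_M\mathbf I)$. Since $0\preceq\mathbf E_1-\mathbf E_2\preceq\mathbf I$,
$$\frac1M\mathbb E\|\mathbf A^{1/2}(\mathbf E_1-\mathbf E_2)\|_F^2\le\frac1M\mathbb E\,\mathrm{Tr}\,\mathbf A(\mathbf E_1-\mathbf E_2).$$
The right side is a difference of two values of $\partial_tF_M$ near $(1,0)$. By (29), it vanishes in the same limit. Together with (35), this proves (32).

### Step 4: The Jacobi channel

By conditioning on the spectrum and bounded convergence, (32) holds for the Jacobi matrix. The gradient of $I(\mathbf A)-\log\det(\mathbf I+\mathbf A/\gamma)$ with respect to $\mathbf H$ is
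$$2\rho\mathbf H\big(\mathbf E(\mathbf A)-(\mathbf A+\gamma\mathbf I)^{-1}\big).$$
Inequality (13) on $U(n)$ and (32) therefore give
$$\mathrm{Var}\big(I(\mathbf A)-\log\det(\mathbf I+\mathbf A/\gamma)\big)\to0.$$

The eigenvalues of $\mathbf H^H\mathbf H$ in $(0,1)$ form a Jacobi unitary ensemble [3]. Its recurrence coefficients near the index equal to its size converge to those of the interval $[\lambda_-,\lambda_+]$. By [27, Corollary 2.2 and Theorem 2.3], the centered linear statistic of a $C^1$ function $\psi$ converges to $\mathcal N(0,\sum_{k\ge1}k|\hat\psi_k|^2)$. Here $\hat\psi_k$ are the Fourier coefficients of
$$\theta\mapsto\psi\Big(\frac{\lambda_++\lambda_-}2+\frac{\lambda_+-\lambda_-}2\cos\theta\Big).$$
For $\psi(\lambda)=\log(\gamma\sigma^2+\lambda)$, we have $|\hat\psi_k|=\varsigma^k/k$, where
$$\varsigma=\frac{\sqrt{\gamma\sigma^2+\lambda_+}-\sqrt{\gamma\sigma^2+\lambda_-}}{\sqrt{\gamma\sigma^2+\lambda_+}+\sqrt{\gamma\sigma^2+\lambda_-}}.$$
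The limiting variance is thus $-\log(1-\varsigma^2)=V_1$. ∎
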